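# On the Complexity of Measuring a Noisy Cut Via Vertex Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of a known graph with $n$ vertices and $m$ edges carry unknown binary labels, which can be queried one at a time. We ask how many queries distinguish labels that differ from a cut of at most $k$ edges on a small constant fraction of the vertices from labels that are far from every cut of at most $Ck$ edges, where $C\ge2$. We give an algorithm that uses $(2m/k)^{O(1+\sqrt{m/k}/C)}$ non-adaptive queries on every graph. In the first case, it can also find the side of any given vertex in a nearby cut of expected size at most $Ck$, within the same bound. We then prove that, among bounds independent of $n$, the square root in the exponent is optimal. When $C$ is at most a small multiple of $m/k$, there are very large graphs on which every adaptive algorithm needs a number of queries exponential in $\sqrt{m/k}/C$. Finally, we let the graph be unknown too. For regular graphs and constant $C$, $n^{o(1)}$ probes suffice when $m/k=o((\log n/\log\log n)^2)$, while $\Omega(\sqrt n/\log n)$ can be necessary when $m/k=\Theta(\log^2n)$.

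## 1 Introduction

Suppose that we know a similarity graph on a data set and must pay for every label that we see. Graph-based learning, such as the minimum cut method of Blum and Chawla [7], assumes that few edges join differently labeled vertices. Afshani et al. [1] turned this assumption into a query problem. They showed that a cut with $k'$ boundary vertices can be found with $O(k'+k'\log(n/k'))$ queries once a labeled vertex in each of its components is known. They also gave an approximation algorithm that needs no such hints but must be told the cut-size, and they asked what can be done without it. Dasarathy, Nowak and Zhu [11] later improved the exact bound for clustered cuts.

These bounds grow with the size of the cut, and they concern the cut of the labels themselves. In a learning problem the labels are only close to a small cut, and corrupting one percent of them can create a cut containing a constant fraction of all edges. The relevant parameter is then the size of the smallest cut *near* the labels. It tells us whether the graph is of any use, so we would like to know it before paying for the whole cut. We study how to measure this parameter, and how to find the side of a single vertex in such a cut.

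Questions of this kind belong to property testing. Without noise, the boundary of a set can be tested on the line [13, 5], and in Euclidean space and other spaces with a curvature bound [14, 16]. With noise the problem is called tolerant testing [18]. On the line, Blum and Hu [8] solved it, and Backurs, Blum and Gupta [4] studied prediction at a single point. For graphs of bounded degree, bounds independent of $n$ follow from local algorithms for flows and linear programs [10, 20]. These explore entire neighborhoods, so their cost grows with the degree. Exponential lower bounds are known for local computation of nearly maximum matchings in an unknown graph [6]. We know of no earlier matching bounds for noisy cuts in general graphs.

We show that, for algorithms whose cost is independent of $n$, the governing quantity is $\sqrt{m/k}/C$, where $C\ge2$ is the approximation factor. On every graph,
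$$(2m/k)^{O(1+\sqrt{m/k}/C)}$$
queries suffice (Corollary 1). If $C$ is at most a small multiple of $m/k$, some graphs require a number of queries exponential in $\sqrt{m/k}/C$ (Theorem 2). So a budget polynomial in $m/k$ gives the factor $C=\sqrt{m/k}$ familiar from Cheeger's inequality, and dividing this factor by $T$ has a cost exponential in $T$. In contrast, $O(m/k)$ random edges suffice to compare the cut-size of the labels themselves with $k$, up to a factor of two.

The algorithm simulates a short primal-dual iteration [9] by nested random walks. That about $\sqrt{m/k}$ electrical flow computations can approximate a minimum cut is due to Lee, Rao and Srivastava [15]. Random walks are a standard way to solve such linear systems locally [2].

The lower bound hides the answer behind a thin band of erased labels, an idea used against non-adaptive algorithms by Pallavoor, Raskhodnikova and Waingarten [17]. The main difficulty is to stop an adaptive algorithm that knows the graph from crossing the band. We first prove that it cannot do so in a forest. We then make a finite graph behave like a forest, using the covers of graphs of large girth studied by Arzhantseva, Guentner and Špakula [3].

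Section 2 defines the problems and proves the bound for forests. Section 3 gives the algorithm, and Section 4 proves the lower bound for known graphs. Those graphs are very large, so Section 5 gives lower bounds on smaller graphs for two restricted kinds of algorithms.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\geq1$ edges, and let $d_v$ be the degree of $v$. A *labeling* is a map $g:V\to\{+1,-1\}$. Its *cut-size* $\mathrm{cut}(g)$ is the number of edges whose endpoints have different labels. We write $\mathrm{dist}(g,g')$ for the fraction of vertices on which two labelings differ. A query to $v$ returns $l(v)$, where $l$ is an arbitrary unknown labeling. We assume neither balancedness nor a hint-set.

Fix constants $\delta,\delta'$ with $0<3\delta\le\delta'<1/2$, for example $0.01$ and $0.49$. Constants in asymptotic notation may depend on them. Given real numbers $0<k\le m$ and $C\ge2$, we call $l$

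- *close* if some $g$ has $\mathrm{cut}(g)\le k$ and $\mathrm{dist}(g,l)\le\delta$;
- *far* if every $g$ with $\mathrm{cut}(g)\le Ck$ has $\mathrm{dist}(g,l)\ge\delta'$.

**Definition 1 (Problem M).** *Given $G$, $k$ and $C$, accept if $l$ is close and reject if $l$ is far, in each case with probability at least $2/3$.*

A *local algorithm* [19] receives a vertex $v$, makes queries and returns a label $g(v)$. All calls share one random string and nothing else, so their answers form a single random labeling $g$. An algorithm is *non-adaptive* if its queries do not depend on the answers.

**Definition 2 (Problem F).** *Given $G$, $k$ and $C$, compute $g$ by a local algorithm so that $\mathbf E\,\mathrm{cut}(g)\le Ck$ and $\mathbf E\,\mathrm{dist}(g,l)\le\delta'$ whenever $l$ is close.*

The two problems are connected by the penalized cut objective
$$\Phi_K(g)=\mathrm{dist}(g,l)+\frac{\mathrm{cut}(g)}K .$$

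**Lemma 1.** *If a local algorithm computes $g$ with $q\geq1$ queries per vertex, then $\mathbf E\,\Phi_K(g)$ can be estimated within $\varepsilon\le1$, with probability $9/10$, using $O(q(1+m/K)^2/\varepsilon^2)$ queries. Non-adaptivity is preserved.*

*Proof.* Choose a fresh random string, a uniform vertex $v$ and a uniform edge $uu'$. The variable
$$\mathbf 1[g(v)\ne l(v)]+\frac mK\mathbf 1[g(u)\ne g(u')]$$
has mean $\mathbf E\,\Phi_K(g)$ and lies in $[0,1+m/K]$. Average independent copies and apply Chebyshev's inequality. □

### 2.1 The Lower Bound for Forests

Fix integers $w\ge1$ and $L\ge8w$, and a number $0<\rho<1$. A *state* is a pair $(z,\tau)$ consisting of a *height* $z$ on the cycle $\mathbb Z_{2L}$ and a *sign* $\tau\in\{\pm1\}$. The *side* $s(z)$ is $+1$ for $0\le z<L$ and $-1$ otherwise.

The *depth* of a state is the distance on the cycle from its height to $\{0,L\}$. A state is *hidden* if its depth is less than $2w$, and *visible* otherwise. It is in the *core* if its depth is at most $w$. The fraction of hidden states is less than $4w/L$. The fraction of core states is $\gamma=(2w+1)/L$.

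An assignment of states to vertices defines two labelings $l_0$ and $l_1$. Both equal $+1$ on hidden vertices. On a visible vertex with state $(z,\tau)$,
$$l_0=\tau,\qquad l_1=\tau\,s(z).$$

We assign random states to a rooted forest as follows. The roots receive independent uniform states. Every edge receives an independent instruction, which determines the state of the child from that of the parent:

- with probability $\rho$, *jump* to a uniform state;
- otherwise, *step*: add a uniform element of $\{\pm1\}$ to the height and keep the sign.

The *advantage* of an algorithm is the absolute difference between its probabilities of accepting $l_0$ and $l_1$. Put
$$H=w\sqrt{\rho w/L}.$$

**Lemma 2.** *On any known finite rooted forest, an adaptive algorithm with $q$ queries has advantage at most $6qe^{-H}$.*

*Proof.* We may assume that the algorithm is deterministic. Call a jump *inner* if its target is in the core, and *outer* otherwise. A vertex is *lost* if its state is in the core, or if its parent is lost and the edge from its parent is not an outer jump. The *masked assignment* replaces the state of every lost vertex by a symbol $\star$. Let $l_i'$ equal $+1$ on lost vertices and $l_i$ elsewhere. It is a function of the masked assignment.

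The masked assignment is again a Markov chain on the forest. From a state outside the core, it makes the original transition and replaces a core state by $\star$. From $\star$, it moves to a uniform state outside the core with probability $\rho(1-\gamma)$ and otherwise stays. A step between two states outside the core never changes the side. Hence the map that fixes $\star$ and sends $(z,\tau)$ to $(z,\tau s(z))$ preserves the transitions and the initial distribution. It follows that $l_0'$ and $l_1'$ have the same distribution.

Now condition on the masked assignment. This restricts each instruction separately, so the instructions remain independent. An edge between two lost vertices is conditioned only on not being an outer jump. It is therefore an inner jump with probability at least $\rho\gamma$, and otherwise a uniform step.

Let $v$ be lost, and consider the maximal downward path of lost vertices that ends at $v$. It starts in the core. Let $S$ be the number of steps after its last inner jump, or its whole length if it has none. These $S$ steps start in the core, so $v$ is visible only if their sum has absolute value at least $w$. Given $S$, the steps are independent uniform signs. By Hoeffding's inequality, for every $a>0$,
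$$\Pr[v\text{ is visible}]\le\Pr[S>a]+2e^{-w^2/(2a)}\le e^{-\rho\gamma a}+2e^{-w^2/(2a)}.$$
For $a=w/\sqrt{2\rho\gamma}$ the right side is $3e^{-w\sqrt{\rho\gamma/2}}\le3e^{-H}$.

The queries made on $l_i'$ are determined by the masked assignment. The run on $l_i$ is identical unless one of these $q$ vertices is both lost and visible. So the two runs differ with probability at most $3qe^{-H}$. Adding this bound for $i=0,1$ proves the lemma. □

## 3 An Almost Optimal Algorithm

Throughout this section, $0<k\le m$ and $K\ge k$. Put
$$t=\frac mk,\qquad R=1+\frac{\sqrt{km}}K .$$
We first describe an iteration that reads all labels but needs few rounds. We then evaluate it at a single vertex.

### 3.1 Algorithm with All Labels Known

Let $f\in\{0,1\}^V$ indicate the vertices with $l(v)=+1$. For $x\in\mathbb R^V$ define
$$\Psi(x)=\frac1n\sum_v|x_v-f_v|+\frac1K\sum_{uv\in E}|x_u-x_v|.$$
On the indicator vector of a labeling, $\Psi$ equals $\Phi_K$.

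A *dual vector* $y$ has a coordinate $y_v$ for each vertex and a coordinate $y_{uv}=-y_{vu}$ for each edge. Define the dual vectors $Ax$ and $b$ by
$$(Ax)_v=x_v,\qquad (Ax)_{uv}=x_u-x_v,\qquad b_v=f_v,\qquad b_{uv}=0.$$
On dual vectors and on $\mathbb R^V$, respectively, we use the inner products
$$\langle y,y'\rangle=\frac1n\sum_vy_vy'_v+\frac1k\sum_{uv\in E}y_{uv}y'_{uv},\qquad
[x,x']=\langle Ax,Ax'\rangle+\sum_v\frac{d_v}{2m}x_vx'_v .$$
All norms, and the adjoint $A^*$, refer to these inner products. In particular, $\|A\|=\|A^*\|\le1$.

Let $Y$ be the box given by $|y_v|\le1$ and $|y_{uv}|\le k/K$. Then
$$\Psi(x)=\max_{y\in Y}\langle y,Ax-b\rangle,\qquad \|y\|^2\le1+\frac{km}{K^2}\le R^2\quad\text{for }y\in Y.$$
The nearest-point projection onto $Y$ truncates each coordinate separately. We denote it by $\mathrm{clip}$.

Starting from $x^0=0$ and $y^0=0$, we run $T$ rounds of the Chambolle–Pock iteration [9], with random errors $\xi^j$:
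$$x^j=x^{j-1}-\frac{A^*y^{j-1}+\xi^j}R,\qquad
y^j=\mathrm{clip}\Big(y^{j-1}+R\big(A(2x^j-x^{j-1})-b\big)\Big).\tag{1}$$
Let $\bar x=(x^1+\dots+x^T)/T$.

**Lemma 3.** *Suppose that $\mathbf E\|\xi^j\|^2\le\zeta^2$ for every $j$, where $0<\zeta\le1$. If $x^*$ is the indicator vector of a labeling with cut-size at most $k$, then*
$$\mathbf E\,\Psi(\bar x)\le\Psi(x^*)+\frac{4R}T+4T\zeta .$$

*Proof.* Each of the three sums in $\|x^*\|^2$ is at most one, so $\|x^*\|^2\le3$. For pairs $p=(x,y)$ and $p'=(x',y')$ define
$$Q(p,p')=R[x,x']+\frac1R\langle y,y'\rangle-\langle Ax,y'\rangle-\langle Ax',y\rangle ,$$
and write $Q(p)=Q(p,p)$. Since $\|A\|\le1$,
$$0\le Q(p)\le2R\|x\|^2+\frac2R\|y\|^2.$$

Let $y\in Y$, $p=(x^*,y)$ and $p^j=(x^j,y^j)$. Every dual vector $u$ satisfies $\langle u-\mathrm{clip}(u),y-\mathrm{clip}(u)\rangle\le0$. Hence the second update in (1) gives
$$\langle y-y^j,Ax^j-b\rangle\le\frac1R\langle y^{j-1}-y^j,y^j-y\rangle-\langle A(x^{j-1}-x^j),y^j-y\rangle .$$
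The first update gives
$$\langle y^j,A(x^j-x^*)\rangle=R[x^{j-1}-x^j,x^j-x^*]-\langle y^{j-1}-y^j,A(x^j-x^*)\rangle-[\xi^j,x^j-x^*].$$
Adding them, we obtain
$$\langle y,Ax^j-b\rangle-\langle y^j,Ax^*-b\rangle\le Q(p^{j-1}-p^j,\,p^j-p)-[\xi^j,x^j-x^*].$$

As $Q$ is positive semidefinite, the first term on the right is at most $\frac12Q(p^{j-1}-p)-\frac12Q(p^j-p)$. These differences sum to at most $\frac12Q(p)\le4R$. Also, $\langle y^j,Ax^*-b\rangle\le\Psi(x^*)$. Averaging over $j$ and maximizing over $y$ yields
$$\Psi(\bar x)\le\Psi(x^*)+\frac{4R}T+\frac1T\sum_{j=1}^T\|\xi^j\|\,\|x^j-x^*\|.$$

Finally, $\|A^*y^{i-1}\|\le R$ and $R\ge1$ imply $\|x^j-x^*\|\le2+\sum_{i\le j}(1+\|\xi^i\|)$. The root mean square of this quantity is at most $2+2T\le4T$. The Cauchy–Schwarz inequality completes the proof. □

### 3.2 Algorithm for a Single Vertex

The only operation in (1) that reads many coordinates is $A^*$. The next lemma replaces it by sampling.

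**Lemma 4.** *Let $0<\zeta\le1$. For $y\in Y$ there is a random estimate $\hat h$ of $A^*y$ with $\mathbf E\|\hat h-A^*y\|^2\le\zeta^2$. Each coordinate of $\hat h$ reads at most $B=(2t/\zeta)^{O(1)}$ coordinates of $y$, whose choice does not depend on $y$.*

*Proof.* Put $h=A^*y$ and $D_v=1/n+d_v/k+d_v/(2m)$. Applying the identity $[h,x]=\langle y,Ax\rangle$ to the indicator vector of $v$ gives
$$D_vh_v=\frac{y_v}n+\frac1k\sum_{u\sim v}(y_{vu}+h_u).\tag{2}$$

Consider a walk that does one of the following at its current vertex $v$:

- with probability $1/(nD_v)$, it collects $y_v$ and stops;
- with probability $d_v/(2mD_v)$, it collects zero and stops;
- otherwise, it moves to a uniform neighbor $u$ and collects $y_{vu}$.

The probability of moving is at most $2t/(2t+1)\le1-1/(3t)$, and each collected number has absolute value at most one. The expected total, as a function of the starting vertex, satisfies (2). It therefore equals $h$, the unique solution.

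Let $\hat h_v$ be the average total of $N$ independent walks from $v$, each truncated after collecting $M$ numbers. Its bias is at most $3te^{-M/(3t)}$ and its variance is at most $M^2/N$. Every vector $\xi$ satisfies
$$\|\xi\|^2\le\sum_v\Big(\frac1n+\frac{2d_v}k+\frac{d_v}{2m}\Big)\xi_v^2,$$
and these coefficients sum to $2+4t\le6t$. Hence
$$\mathbf E\|\hat h-h\|^2\le6t\Big(\frac{M^2}N+9t^2e^{-2M/(3t)}\Big).$$
This is at most $\zeta^2$ for some $M=O(t\log(2t/\zeta))$ and $N=O(tM^2/\zeta^2)$. Take $B=MN$. □

The algorithm is shown in Figure 1. The shared random string provides independent walks for every pair $(j,v)$, so repeated evaluations of a coordinate agree.

> **Algorithm** LocalCut(graph $G$, vertex $v$, numbers $k,K,\varepsilon$)
>
> 1. Set $T=\lceil8R/\varepsilon\rceil$ and $\zeta=\varepsilon/(8T)$.
> 2. Evaluate $x_v^1,\dots,x_v^T$ recursively from (1). Whenever a coordinate of $A^*y^{j-1}+\xi^j$ is needed, use the estimate of Lemma 4. Whenever $b_u$ is needed, query $u$.
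> 3. Read a uniform $\theta\in(0,1)$, independent of the walks, from the shared string.
> 4. Return $+1$ if $\bar x_v>\theta$, and $-1$ otherwise.

**Fig. 1.** Finding the side of one vertex.

**Theorem 1.** *Let $G$ be any graph, $0<k\le m$, $K\ge k$ and $0<\varepsilon\le1$. LocalCut is non-adaptive and makes*
$$\Big(\frac{2m}{\varepsilon k}\Big)^{O\left((1+\sqrt{km}/K)/\varepsilon\right)}$$
*queries per vertex. For every $l$ and every $g^*$ with $\mathrm{cut}(g^*)\le k$, its output $g$ satisfies $\mathbf E\,\Phi_K(g)\le\Phi_K(g^*)+\varepsilon$.*

*Proof.* The walks of round $j$ are independent of $y^{j-1}$, so Lemmas 3 and 4 give $\mathbf E\,\Psi(\bar x)\le\Phi_K(g^*)+\varepsilon$. Given $\bar x$, the threshold separates $u$ and $v$ with probability at most $|\bar x_u-\bar x_v|$. It gives $g(v)\ne l(v)$ with probability at most $|\bar x_v-f_v|$. Thus $\mathbf E\,\Phi_K(g)\le\mathbf E\,\Psi(\bar x)$.

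A coordinate of $x^j$ needs at most $B+1$ coordinates from round $j-1$. A coordinate of $y^j$ then needs at most $2B+5$ of them and one query. The total is at most $T(2B+6)^T$ queries. Since $R\le1+\sqrt t$, both $T$ and $B$ are polynomial in $2t/\varepsilon$. The queried vertices depend only on the walks. □

**Corollary 1.** *On every graph, Problems M and F can be solved with $(2m/k)^{O(1+\sqrt{m/k}/C)}$ non-adaptive queries, counted per vertex for Problem F.*

*Proof.* Take $K=Ck/\delta'$ and $\varepsilon=\delta'/12$. If $l$ is close, then
$$\mathbf E\,\Phi_K(g)\le\delta+\frac{\delta'}C+\varepsilon\le\frac{11}{12}\delta'.$$
This solves Problem F. If $l$ is far, every labeling has $\Phi_K\ge\delta'$. Lemma 1 distinguishes the two cases. □

The same algorithm estimates the optimum of the penalized objective to any accuracy, with no promise on the labels.

**Corollary 2.** *For every graph, every $l$, $0<K\le m$ and $0<\varepsilon\le1$, one can estimate $\min_g\Phi_K(g)$ within $\varepsilon$, with probability $9/10$, using $(2m/(\varepsilon K))^{O(\sqrt{m/K}/\varepsilon)}$ queries.*

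*Proof.* A constant labeling has $\Phi_K\le1$, so a minimizer has cut-size at most $K$. Apply Theorem 1 with $k=K$ and then Lemma 1, both with accuracy $\varepsilon/2$. □

## 4 The Tightness of the Bounds

We now turn Lemma 2 into a lower bound for Problem M. Let $\phi>0$ be the desired ratio $k/m$ and put $\epsilon=\min\{\delta,1/2-\delta'\}$. In this section and the next we assume that
$$C\phi\le\epsilon^2/2000,\tag{3}$$
and we set
$$L=\Big\lfloor\frac\epsilon{2C\phi}\Big\rfloor,\qquad w=\Big\lfloor\frac{\epsilon L}{320}\Big\rfloor,\qquad\rho=\frac1{\lceil200/\phi\rceil},\qquad q_0=\frac{e^H}{30}.$$
By (3), $w\ge1$. Both $L$ and $w$ are $\Theta(1/(C\phi))$, so
$$H=\Theta\Big(\frac1{C\sqrt\phi}\Big).$$
With at most $q_0$ queries, the advantage in Lemma 2 is at most $1/5$.

Consider an assignment of states $(z(v),\tau(v))$ to the vertices of a $\Delta$-regular graph. An edge is *smooth* if its endpoints have equal signs and adjacent heights. Let $\Delta^+(v)$ and $\Delta^-(v)$ count the smooth edges from $v$ to heights $z(v)+1$ and $z(v)-1$. The *defect* of the assignment is
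$$\beta=\frac1{\Delta n}\sum_v\Big(\big|\Delta^+(v)-\tfrac\Delta2\big|+\big|\Delta^-(v)-\tfrac\Delta2\big|\Big).$$
The assignment is *good* if $\beta\le\phi$ and at most an $\epsilon/2$ fraction of the vertices are hidden.

**Lemma 5.** *For a good assignment and $k=\phi m$, the labeling $l_0$ is close and $l_1$ is far.*

*Proof.* The number of edges that are not smooth is
$$\frac12\sum_v\big(\Delta-\Delta^+(v)-\Delta^-(v)\big)\le\beta m\le k.$$
The labeling $v\mapsto\tau(v)$ cuts only such edges, and it differs from $l_0$ only on hidden vertices. So $l_0$ is close.

Let $g_1(v)=\tau(v)s(z(v))$. Define $\psi:\mathbb Z_{2L}\to[-L/2,L/2]$ by $\psi(-1)=-L/2$ and $\psi(z)-\psi(z-1)=s(z)$. For any labeling $g$, put
$$W=\sum_{vv'}\tau(v)\,\psi(z(v))\,\big(g(v)-g(v')\big),$$
where the sum is over smooth edges, written so that $z(v')=z(v)+1$. Only cut-edges of $g$ contribute, so $W\le L\,\mathrm{cut}(g)$. Collecting the terms of each vertex gives
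$$W=\sum_vg(v)\tau(v)\Big(\Delta^+(v)\psi(z(v))-\Delta^-(v)\psi(z(v)-1)\Big).$$
Replacing every $\Delta^\pm(v)$ by $\Delta/2$ changes this sum by at most $L\beta m$ and turns it into
$$\frac\Delta2\sum_vg(v)g_1(v)=m\big(1-2\,\mathrm{dist}(g,g_1)\big).$$
If $\mathrm{cut}(g)\le Ck$, it follows that $1-2\,\mathrm{dist}(g,g_1)\le L(C+1)\phi\le\epsilon$. Since $\mathrm{dist}(g_1,l_1)\le\epsilon/2$, we get $\mathrm{dist}(g,l_1)\ge1/2-\epsilon\ge\delta'$. □

We need a fixed graph that has many good assignments and on which they look like those of Section 2.1. Large girth alone is not enough, since a good expander has no cut that is both sparse and balanced.

Let $q=\lfloor q_0\rfloor$, $r=(2q+5)/\rho$ and $\Delta=\rho^{-2}$. By the theorem of Erdős and Sachs [12], finite regular graphs of any degree at least three and arbitrarily large girth exist. Take a connected $\Delta$-regular graph $X$ of girth greater than $2r+1$. Let $U$ be its edge set, and fix a vertex $x_0$ of $X$.

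The vertices of $G$ are the sets $y\subseteq U$ whose set of odd-degree vertices equals $\{x_0\}\triangle\{x\}$ for some vertex $x$ of $X$. We call $x$ the *head* of $y$. We join $y$ to $y\triangle\{e\}$ for every edge $e$ at its head. This moves the head to the other end of $e$, so $G$ is a simple $\Delta$-regular graph.

A *random field* $\Xi$ assigns a state to every subset of $U$. To generate it, make the following independent choices:

- a set $I\subseteq U$ containing each element independently with probability $\rho$;
- a uniform $\sigma_e\in\{\pm1\}$ for each $e\in U$;
- a uniform state $(o_S,\tau_S)$ for each $S\subseteq U$.

Then put
$$\Xi(y)=\Big(o_{y\cap I}+\sum_{e\in y}\sigma_e,\ \ \tau_{y\cap I}\Big).$$

**Lemma 6.** *For $y_0\in V(G)$, the vertices $y$ with $|y\triangle y_0|\le r$ form a tree rooted at $y_0$. On this tree a random field has the distribution of Section 2.1.*

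*Proof.* The set $y\triangle y_0$ is too small to contain a cycle of $X$. Its odd-degree vertices are the two heads, or there are none if the heads coincide. It is therefore a path $P$, possibly empty, starting at the head of $y_0$. Conversely, every such path of length at most $r$ gives a vertex $y$. This identifies our vertices with a ball of radius $r$ in $X$, which is a tree. Different edges of this tree are different elements of $U$.

Declare the edges in $I$ to be jumps and condition on $I$. Along the other edges the sign is unchanged and the heights change by independent uniform signs. Two paths $P$ have the same intersection with $I$ exactly when they end in the same component of the tree with $I$ removed. So different components use different pairs $(o_S,\tau_S)$. Even given $\sigma$, their top vertices have independent uniform states. This is the required distribution. □

**Theorem 2.** *For every $C\ge2$ and $\phi>0$ satisfying (3), there is a regular graph on which, for $k=\phi m$, every randomized adaptive algorithm for Problem M needs more than*
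$$q_0=\tfrac1{30}\,2^{\Omega(\sqrt{m/k}/C)}$$
*queries. The algorithm may know the graph and use unlimited computation.*

*Proof.* Use the graph $G$ above. Choose $J\subseteq U$ by including each element independently with probability $\rho$, and call $y\cap J$ the *region* of $y$. For every $S\subseteq U$ take an independent random field $\Xi_S$. Give $y$ the state $\Xi_{y\cap J}(y)$.

We first show that this assignment is good with probability at least $19/20$. Fix $y$, and let $I$ and $\sigma$ belong to the field of its region. Give an edge $e$ at the head of $y$ the direction $\sigma_e$ if $e\notin y$, and $-\sigma_e$ otherwise. These $\Delta$ directions are independent uniform signs. So the number of each direction differs from $\Delta/2$ by at most $\sqrt\Delta/2$ in expectation.

Unless $e\in I\cup J$, the corresponding edge of $G$ is smooth and has this direction. The expected number of exceptions is at most $2\rho\Delta$. Therefore
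$$\mathbf E\beta\le\Delta^{-1/2}+4\rho=5\rho\le\phi/40.$$
Every state is uniform, so the expected fraction of hidden vertices is at most $4w/L\le\epsilon/80$. By Markov's inequality, each of the two conditions for a good assignment fails with probability at most $1/40$.

By Lemma 5, a correct algorithm has advantage at least $2\cdot\frac{19}{20}\cdot\frac23-1>\frac14$. Suppose that it makes at most $q$ queries. Fix its random choices so that its advantage remains above $1/4$.

Its decision tree mentions fewer than $2^q$ vertices of $G$. Two vertices with $|y\triangle y'|>r$ have the same region with probability at most $e^{-\rho r}$. Hence, except with probability $4^qe^{-2q-5}<0.01$, any two mentioned vertices in the same region differ in at most $r$ elements.

Fix such a set $J$. In each region containing a mentioned vertex, choose one as $y_0$, and take a separate copy of the tree of Lemma 6, with states given by the field of that region. This tree contains all mentioned vertices of the region, with their true states. The fields are independent of one another and of $J$. So the algorithm is running on a forest distributed as in Lemma 2.

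Its overall advantage is thus at most $1/5+0.01<1/4$, a contradiction. □

**Corollary 3.** *If $C\ge2$ and $C\phi$ is below a positive constant depending on $\delta,\delta'$, there is a regular graph on which, for $k=\phi m$, Problem F requires $\Omega\big((k/m)^2\,2^{\Omega(\sqrt{m/k}/C)}\big)$ queries per vertex.*

*Proof.* Put $\eta=(1/2-\delta')/4$ and $K=Ck/\eta$. On a close labeling, a solution of Problem F has $\mathbf E\,\Phi_K(g)\le\delta'+\eta=1/2-3\eta$. If $l$ has distance at least $1/2-\eta$ from all labelings of cut-size at most $K$, then every labeling has $\Phi_K\ge1/2-\eta$. So Lemma 1 solves Problem M, with $C/\eta$ and $1/2-\eta$ in place of $C$ and $\delta'$, using $O((m/k)^2)$ calls. Apply Theorem 2. □

## 5 Smaller Graphs and Unknown Graphs

The graph of Theorem 2 has size at least doubly exponential in the number of queries. Much smaller graphs suffice if we restrict the algorithm in either of two ways. The first restriction is non-adaptivity, which our algorithm satisfies. The argument follows the pattern of [17].

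**Theorem 3.** *Assume (3). On the hypercube of dimension $\rho^{-2}=\Theta(\phi^{-2})$, with $k=\phi m$, every non-adaptive algorithm for Problem M needs more than $q_0$ queries. For constant $C$ and $\phi\to0$ this is $2^{\Omega(\log^{1/4}n)}$.*

*Proof.* Identify the vertices with the subsets of a set $U$ of size $\rho^{-2}$, and assign states by one random field. The calculation in Theorem 2, with $J$ empty, shows that a correct algorithm has advantage above $1/4$.

Fix a set of at most $q_0$ queries. Two of them at Hamming distance $a$ have the same intersection with $I$ with probability at most $e^{-\rho a}$. In that case their heights differ by a sum of $a$ independent signs. For both to be visible and on opposite sides, this sum must have absolute value at least $4w$. The probability of all these events is at most
$$2e^{-\rho a-8w^2/a}\le2e^{-2w\sqrt{8\rho}}\le2e^{-2H}.$$
So, except with probability $q_0^2e^{-2H}<1/4$, all visible queries with a common intersection $S$ with $I$ have the same side. This event does not depend on the signs $\tau_S$. Multiplying each $\tau_S$ by the common side then shows that the answers for $l_0$ and $l_1$ have the same distribution. The advantage is below $1/4$. □

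The second restriction is that the algorithm must explore the graph. It knows $n$ and the degree $\Delta$ of a regular graph whose vertices are named $1,\dots,n$. A *probe* asks for the label of a vertex or for one entry of its adjacency list.

**Theorem 4.** *On unknown regular graphs, Problem M can be solved with $(2m/k)^{O(1+\sqrt{m/k}/C)}$ probes. Under (3), every algorithm needs more than $q_0$ probes on some regular graph with $k=\phi m$ and $n=\Theta(Lq_0^2+L^2/\phi)$.*

*In particular, for constant $C$, $n^{o(1)}$ probes suffice when $m/k=o((\log n/\log\log n)^2)$, and $\Omega(\sqrt n/\log n)$ probes are necessary for a family with $m/k=\Theta(\log^2n)$.*

*Proof.* LocalCut uses the graph only to take steps of random walks, and Lemma 1 also needs uniform edges. In a regular graph each costs one probe. The recursion in Theorem 1 bounds the number of these operations as well, which proves the upper bound.

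For the lower bound, let $P(\omega,\omega')$ be the symmetric transition matrix of Section 2.1. Its entries are $\rho/(4L)$, increased by $(1-\rho)/2$ when the two states are one step apart. Let $\Delta$ be the least multiple of $8L/\rho$ that is at least $1000q_0^2$. Then all numbers $\Delta P(\omega,\omega')$ are integers, and the diagonal ones are even and less than $\Delta$.

Create a block of $\Delta$ vertices for each state, so that $n=4L\Delta$. Join the blocks of $\omega\ne\omega'$ by a regular bipartite graph of degree $\Delta P(\omega,\omega')$. Inside the block of $\omega$, place a regular graph of degree $\Delta P(\omega,\omega)$. The result is $\Delta$-regular. Its defect is at most $\rho$ and its hidden fraction is at most $4w/L$, so the assignment is good. Permute the names of the vertices and each adjacency list independently at random. A correct algorithm has advantage at least $1/3$.

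Suppose that it makes $q\le q_0$ probes, without repetitions. We simulate it on a forest of $q$ complete $q$-ary trees of depth $q$. When it uses a new name, we assign that name to an unused root. When it asks for a neighbor, we give an unused child a uniformly random unused name and return it. Label probes are answered by queries to the forest.

Compare this with the real graph, conditioning on the history and on the identities of the at most $2q$ vertices seen so far. A new name denotes a uniform unseen vertex, whose state is within total variation distance $2q/n$ of uniform. A new list entry is within distance $q/\Delta$ of a uniform neighbor. A uniform neighbor has a state distributed according to $P$, and is unseen except with probability $2q/\Delta$. An unseen vertex has a uniform unused name.

So, for each of $l_0$ and $l_1$, the two runs can be coupled to agree except with probability $5q^2/\Delta\le0.005$. By Lemma 2 the advantage is at most $1/5+0.01<1/3$, a contradiction.

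For constant $C$ and $\phi\to0$ we have $\log n=\Theta(H)=\Theta(\phi^{-1/2})$ and $L=\Theta(\log^2n)$. Hence $q_0=\Theta(\sqrt{n/L})=\Theta(\sqrt n/\log n)$. □

## 6 Conclusion

We studied labels that are only close to a small cut. On every graph, such a cut can be detected, and evaluated at any chosen vertex, with a number of queries that depends only on $m/k$ and the accuracy. For each constant approximation factor $C\ge2$ and large $m/k$, the logarithm of the best bound independent of $n$ lies between $\Omega(\sqrt{m/k})$ and $O(\sqrt{m/k}\,\log(m/k))$. The bounds also describe how the cost falls as $C$ grows.

Two gaps remain. One is the logarithmic factor in the exponent. The other concerns very sparse cuts in a known graph. Once $m/k$ reaches $\log^2n$, our upper bound for constant $C$ is no better than querying every vertex. The graphs in Theorem 2, however, are too large to exclude an adaptive algorithm whose cost grows slowly with $n$. By Theorems 3 and 4, an algorithm with polylogarithmic cost would need both adaptivity and knowledge of the graph.

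**Open Problem:** *Is there a constant $C$ for which Problem M can be solved, on every known graph and for every $k$, with a number of adaptive queries polylogarithmic in $n$?*
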